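# Exact Noncoherent PSK Sequence Detection over Stable Nonsingular Gauss–Markov Fading: NP-Hard, Yet Linear Time on Average

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum-likelihood (ML) noncoherent detection of a phase-shift keying (PSK) sequence of length $N$ amounts to maximizing a quadratic form. This takes polynomial time when the fading covariance has constant rank, but time variation typically makes the rank grow with $N$. We show that, on average, the state dimension of the fading can take the place of the rank. We consider stationary Gauss–Markov Rayleigh fading with known statistics and a nonsingular state-transition matrix, observed in white Gaussian noise. The alphabet, the number of antennas, and the state dimension are fixed. We develop an algorithm that always returns an ML sequence and whose expected number of real operations is $\mathcal O(N)$ for every fixed stable channel, at every signal-to-noise ratio (SNR). If the SNR is fixed and the determinant of the transition matrix stays away from zero, the cost is $N$ times a polynomial in the coherence time, and it remains polynomial in $N$ however slow the fading. Finally, we prove that the worst-case problem is NP-hard already for binary symbols, one antenna, and first-order fading with any fixed rational SNR and rational correlation coefficient in $(0,1)$.**

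***Index Terms*—Average-case complexity, fading channels, maximization of quadratic forms, noncoherent detection, NP-hardness, per-survivor processing.**

## I. Introduction

A receiver that knows the statistics of a Rayleigh channel, but not its realization, detects a PSK sequence optimally by maximizing a positive semidefinite quadratic form over a finite alphabet. The difficulty of this task depends on the covariance matrix of the fading. Exhaustive search always applies, at a cost exponential in the sequence length $N$.

When the covariance has constant rank, the search can be confined to polynomially many candidates. Karystinos and Liavas [1] obtain them for binary forms by introducing auxiliary variables and keeping one vector per cell of the auxiliary space. Related constructions appear in [2]–[5], and extensions to larger PSK alphabets in [6], [7]. In the general constructions the exponent of $N$ grows with the rank. They therefore suit channels that stay constant over the block. Even first-order Gauss–Markov fading has a covariance of rank $N$.

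For time-varying channels, the Viterbi algorithm is exact if the *sum* of fading and noise is autoregressive [8]. This condition fails in general when white noise is added to autoregressive fading [9]. Per-survivor processing [10] retains a fixed number of paths and gives up exactness. Sphere decoding is exact [11], and its average complexity is studied in [12]. Polynomial average complexity has been proved for block fading with a growing number of antennas [13]. To our knowledge, no exact detector of polynomial expected complexity was known for full-rank Gauss–Markov fading at a fixed SNR and a fixed number of antennas. We also know of no earlier hardness proof for this problem. Such proofs exist for multiuser detection [14] and for general hybrid Gaussian networks [15].

In this paper, we determine both the worst-case and the average behavior. We apply the candidate-set principle of [1] at every time instant, with auxiliary variables that represent the undecided part of the sequence. For a fixed stable channel with a nonsingular transition matrix, we prove that the number of candidates has a second moment bounded *independently of $N$*. This gives exact detection in linear expected time (Theorem 1), also for trellis codes. In contrast, the worst-case problem is NP-hard on the simplest such channel (Theorem 2).

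Two ideas come from other areas. Discarding alternatives that are optimal for no value of a continuous parameter is standard in dynamic programming [16], [17]. Bounding the probability of several simultaneous near-ties comes from smoothed analysis [18], [19], where the objective is linear in independent random coefficients and the bounds grow with $N$. Here the noise enters quadratically. We construct local perturbations of the received signal that move one likelihood comparison while leaving a chosen family of others exactly unchanged. We then charge each near-tie according to its age, which removes the dependence on $N$.

Section II states the problem and the main result. Section III develops the candidate sets and the algorithm. Section IV treats first-order fading and NP-hardness, and Section V concludes. The longer proofs are in the Appendices.

*Notation:* Bold lowercase and uppercase letters denote vectors and matrices. The bar denotes conjugation, $(\cdot)^H$ the conjugate transpose, and $\|\cdot\|$ the Euclidean or spectral norm. Vectors of length $NR$ have blocks $\mathbf z_t\in\mathbb C^R$, and $NR\times NR$ matrices have blocks $\mathbf G_{t,s}$. An *operation* is an arithmetic operation, square root, or comparison on real numbers.

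## II. Problem Statement

Let $\mathcal A$ be the set of $M$th roots of unity, $M\ge2$. A sequence $\mathbf x\in\mathcal A^N$ is received on $R$ antennas as

$$\mathbf y_t=x_t\mathbf h_t+\mathbf w_t,\qquad t=1,\dots,N. \tag{1}$$

The noise vectors $\mathbf w_t\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ are independent of each other and of the fading. The fading is generated by a state $\mathbf a_t\in\mathbb C^D$ through

$$\mathbf h_t=\mathbf C\mathbf a_t,\qquad \mathbf a_{t+1}=\mathbf F\mathbf a_t+\mathbf e_t. \tag{2}$$

Here $\|\mathbf F\|\le1$, and $\mathbf a_1\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and $\mathbf e_t\sim\mathcal{CN}(\mathbf 0,\mathbf I-\mathbf F\mathbf F^H)$ are independent. A change of basis puts any stationary model with a nonsingular state covariance in this form. The covariance $\mathbf K$ of the fading has blocks $\mathbf K_{t,s}=\mathbf C\mathbf F^{t-s}\mathbf C^H$ for $t\ge s$.

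We call the channel *nonsingular* if $\det\mathbf F\ne0$, and *stable* if all eigenvalues of $\mathbf F$ lie inside the unit circle. Every sampled continuous-time state-space model is nonsingular. So is every scalar autoregressive model whose last coefficient is nonzero. We define the SNR and the coherence time by

$$P\triangleq\|\mathbf C\|^2>0,\qquad L\triangleq\min\big(\{N\}\cup\{k\ge1:\|\mathbf F^k\|\le\tfrac12\}\big). \tag{3}$$

For a fixed stable channel, $L$ is bounded independently of $N$. The receiver knows $\mathbf F$, $\mathbf C$, $P$, and $L$.

Put $\mathbf z_t=\bar x_t\mathbf y_t$. The log-likelihood of $\mathbf x$ is $-\mathbf z^H(\mathbf I+\mathbf K)^{-1}\mathbf z$ plus a constant, and $\|\mathbf z\|=\|\mathbf y\|$. Hence ML detection is the problem

$$\max_{\mathbf x\in\mathcal A^N}\ \mathbf z^H\mathbf G\mathbf z,\qquad \mathbf G\triangleq\mathbf I-(\mathbf I+\mathbf K)^{-1}=\mathbf K(\mathbf I+\mathbf K)^{-1}. \tag{4}$$

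For $M=2$ and $\mathbf F=\mathbf I$, this is a binary quadratic form of rank at most $2D$, the case solved in [1]. If $\mathbf K$ is positive definite and no $\mathbf y_t$ vanishes, the form has rank $N$.

*Theorem 1:* For a nonsingular channel, the algorithm of Table I returns a solution of (4) for every $\mathbf y$. If $\mathbf y$ is generated by (1) from any fixed transmitted sequence, its expected number of operations is at most

$$c\,N\left(\frac{L^7(1+P)^7}{P\,|\det\mathbf F|^2}\right)^{4D}, \tag{5}$$

where $c$ depends only on $M$, $R$, and $D$. In particular, the expected cost is $\mathcal O(N)$ for every fixed stable nonsingular channel. □

## III. Efficient Maximization of the Full-Rank Likelihood Form

### A. Theoretic Developments

Throughout this section the channel is nonsingular. Set

$$\ell\triangleq64(1+P)L^2,\qquad\theta\triangleq1-\frac1\ell,\qquad \eta\triangleq\frac{P\,|\det\mathbf F|^2}{(2D+1)16^D(1+P)^2(1+7PL)}. \tag{6}$$

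We need three properties of $\mathbf G$, which are proved in Appendix A.

*Proposition 1:*

a) There are matrices $\mathbf B_t$, $\boldsymbol\Psi_t$, $\boldsymbol\Gamma_t$, of sizes $R\times D$, $D\times D$, $D\times R$, such that
$$\mathbf G_{t,s}=\mathbf B_t\boldsymbol\Psi_{t-1}\cdots\boldsymbol\Psi_{s+1}\boldsymbol\Gamma_s,\qquad t>s.$$
These matrices and the blocks $\mathbf G_{t,t}$ can be computed in $\mathcal O(N)$ operations.

b) $\|\mathbf G_{t,s}\|\le2\theta^{|t-s|}$ for all $t,s$.

c) For each $1\le\tau\le N-2D$ there is a vector $\mathbf v\ne\mathbf 0$, supported on the blocks $\tau,\dots,\tau+2D$, such that $\mathbf G\mathbf v$ is supported on the blocks $\tau+1,\dots,\tau+2D-1$ and
$$\mathbf v_\tau^H\mathbf G_{\tau,\tau}\mathbf v_\tau\ge\eta\|\mathbf v\|^2.$$ □

Fix a time $T$. We replace the undecided blocks of $\mathbf z$ by an auxiliary vector $\boldsymbol\zeta=(\boldsymbol\zeta_{T+1},\dots,\boldsymbol\zeta_N)$. For $\mathbf x\in\mathcal A^T$, define

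$$q_T(\mathbf x;\boldsymbol\zeta)\triangleq\mathbf z^H\mathbf G\mathbf z,\qquad \mathbf z=(\bar x_1\mathbf y_1,\dots,\bar x_T\mathbf y_T,\boldsymbol\zeta). \tag{7}$$

The auxiliary vector ranges over the ellipsoid $\mathcal U_T\triangleq\{\boldsymbol\zeta:\|\boldsymbol\zeta\|_T^2\le E_T\}$, where

$$\|\boldsymbol\zeta\|_T^2\triangleq\sum_{t>T}\theta^{t-T}\|\boldsymbol\zeta_t\|^2,\qquad E_T\triangleq\sum_{t>T}\theta^{t-T}\|\mathbf y_t\|^2. \tag{8}$$

For a nonempty set $\mathcal C\subseteq\mathcal A^T$, the *candidate set* is

$$\mathcal X_T(\mathcal C)\triangleq\bigcup_{\boldsymbol\zeta\in\mathcal U_T}\ \operatorname*{arg\,max}_{\mathbf x\in\mathcal C}\ q_T(\mathbf x;\boldsymbol\zeta), \tag{9}$$

with all ties retained. We write $\mathcal X_T$ for $\mathcal X_T(\mathcal A^T)$; other sets $\mathcal C$ are needed only for coded transmission. Note that $\mathcal X_N$ is exactly the set of ML sequences.

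Candidates are inherited from one time to the next. Let $\mathbf x\in\mathcal X_T$ be optimal at $\boldsymbol\zeta\in\mathcal U_T$, and put $\boldsymbol\zeta'=(\bar x_T\mathbf y_T,\boldsymbol\zeta)$. Then

$$\|\boldsymbol\zeta'\|_{T-1}^2\le\theta(\|\mathbf y_T\|^2+E_T)=E_{T-1},$$

and $(x_1,\dots,x_{T-1})$ maximizes $q_{T-1}(\cdot;\boldsymbol\zeta')$. Therefore

$$\mathcal X_T\subseteq\mathcal X_{T-1}\times\mathcal A. \tag{10}$$

Although $\boldsymbol\zeta$ is long, only $D$ complex coordinates of it matter. Let $\mathbf H_T$ have blocks $\mathbf H_{T,t}=\mathbf B_t\boldsymbol\Psi_{t-1}\cdots\boldsymbol\Psi_{T+1}$ for $t>T$. By Proposition 1(a),

$$q_T(\mathbf x;\boldsymbol\zeta)=Q_T(\mathbf x)+2\,\mathrm{Re}\{\boldsymbol\zeta^H\mathbf H_T\boldsymbol\omega_T(\mathbf x)\}+(\text{a term free of }\mathbf x), \tag{11}$$

where $Q_0=0$, $\boldsymbol\omega_0=\mathbf 0\in\mathbb C^D$, and

$$\begin{aligned}\boldsymbol\omega_T&=\boldsymbol\Psi_T\boldsymbol\omega_{T-1}+\boldsymbol\Gamma_T\mathbf z_T,\\ Q_T&=Q_{T-1}+2\,\mathrm{Re}\{\mathbf z_T^H\mathbf B_T\boldsymbol\omega_{T-1}\}+\mathbf z_T^H\mathbf G_{T,T}\mathbf z_T.\end{aligned} \tag{12}$$

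Consider the subspace

$$\mathcal L_T\triangleq\{\boldsymbol\zeta:\ \boldsymbol\zeta_t=\theta^{T-t}\mathbf H_{T,t}\boldsymbol\lambda\ \text{for all }t>T,\ \boldsymbol\lambda\in\mathbb C^D\}. \tag{13}$$

Project $\boldsymbol\zeta$ onto $\mathcal L_T$, orthogonally with respect to $\|\cdot\|_T$. This leaves the middle term of (11) unchanged and does not increase $\|\boldsymbol\zeta\|_T$. Thus each candidate corresponds to a convex cell of an ellipsoid of real dimension at most $2D$.

It remains to count the cells. Two sequences that have agreed for a long time respond almost identically to a change of $\boldsymbol\zeta$. Both can be candidates only if they are nearly tied, and the older their last disagreement, the closer the tie must be. This motivates the following definition.

Fix $\boldsymbol\zeta$, $\mathcal C$, and tolerances $\gamma_1,\dots,\gamma_T\ge0$. We call $\mathbf x\in\mathcal C$ *admissible* if

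$$q_T(\mathbf x;\boldsymbol\zeta)\ge q_T(\mathbf x';\boldsymbol\zeta)-\gamma_\tau \tag{14}$$

for every $\tau$ and every $\mathbf x'\in\mathcal C$ that agrees with $\mathbf x$ at all times after $\tau$. The next proposition, proved in Appendix B, is the central estimate.

*Proposition 2:* Let $\boldsymbol\zeta$, $\mathcal C$, and the tolerances be deterministic, and suppose that

$$\sum_{\tau=1}^T\gamma_\tau\le\frac{\eta}{2M^{12D+8}}. \tag{15}$$

Let $\mathbf y$ be any deterministic vector plus the noise in (1). Then the set $\mathcal N$ of admissible sequences satisfies $\mathbb E|\mathcal N|^4\le2M^{10D}$. □

Only the sum of the tolerances appears in (15). By Proposition 1(b), geometrically decaying tolerances suffice, and their sum does not grow with $T$. Appendix C turns this observation into the following bound.

*Proposition 3:* Under (1), for every $T$ and every deterministic $\mathcal C$,

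$$\mathbb E|\mathcal X_T(\mathcal C)|^2\le c\left(\frac{\ell^3(1+P)}{\eta}\right)^{4D}, \tag{16}$$

where $c$ depends only on $M$, $R$, and $D$. □

### B. Algorithmic Developments

By (10), the list $\mathcal X_{T-1}\times\mathcal A$ contains every maximizer of $q_T(\cdot;\boldsymbol\zeta)$ for every $\boldsymbol\zeta\in\mathcal U_T$. Comparisons within this list therefore identify $\mathcal X_T$ exactly.

Let $\boldsymbol\Pi_T=\sum_{t>T}\theta^{T-t}\mathbf H_{T,t}^H\mathbf H_{T,t}$. Starting from $\boldsymbol\Pi_N=\mathbf 0$ and $E_N=0$, we have

$$\boldsymbol\Pi_{T-1}=\theta^{-1}\big(\mathbf B_T^H\mathbf B_T+\boldsymbol\Psi_T^H\boldsymbol\Pi_T\boldsymbol\Psi_T\big),\qquad E_{T-1}=\theta(\|\mathbf y_T\|^2+E_T). \tag{17}$$

By (11) and (13), a listed sequence $\mathbf x$ belongs to $\mathcal X_T$ if and only if some $\boldsymbol\lambda\in\mathbb C^D$ satisfies $\boldsymbol\lambda^H\boldsymbol\Pi_T\boldsymbol\lambda\le E_T$ and

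$$Q_T(\mathbf x)-Q_T(\mathbf x')+2\,\mathrm{Re}\big\{\boldsymbol\lambda^H\boldsymbol\Pi_T\big(\boldsymbol\omega_T(\mathbf x)-\boldsymbol\omega_T(\mathbf x')\big)\big\}\ge0 \tag{18}$$

for all listed $\mathbf x'$. After a Cholesky factorization of $\boldsymbol\Pi_T$, this asks for the point of least norm in an intersection of halfspaces, in at most $2D$ real dimensions. In fixed dimension, that point is found, or the intersection is shown to be empty, in a number of operations linear in the number of halfspaces [20].

**TABLE I. The detection algorithm**

| Step | Action |
|---|---|
| 1 | Compute the matrices of Proposition 1(a) and the quantities in (17). |
| 2 | Start with the empty sequence, $Q_0=0$, and $\boldsymbol\omega_0=\mathbf 0$. |
| 3 | For $T=1,\dots,N$: extend every stored sequence by every symbol, update $(Q_T,\boldsymbol\omega_T)$ by (12), and retain the extensions that pass test (18), each with a pointer to its parent. |
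| 4 | Trace back any sequence retained at time $N$. |

The algorithm has the following characteristics.

*a) Computational Complexity:* By induction, the list retained at time $T$ is $\mathcal X_T$, so the output is always an ML sequence. Steps 1 and 4 cost $\mathcal O(N)$. At time $T$, Step 3 performs $M|\mathcal X_{T-1}|$ tests with as many constraints each, at a total cost of $\mathcal O(|\mathcal X_{T-1}|^2)$. Taking expectations and substituting (6) into (16) gives (5). This proves Theorem 1.

*b) Memory and Parallelism:* Each candidate needs one scalar, one vector in $\mathbb C^D$, and one pointer. The expected storage is therefore $\mathcal O(N)$ for a fixed stable channel. The tests at a given time can run in parallel.

*c) Scalability:* The exponent in (5) depends on the state dimension and not on the rank. Since $L\le N$, the expected cost is $\mathcal O(N^{28D+1})$ uniformly over all Doppler rates, provided $P$ is fixed and $|\det\mathbf F|$ is bounded below. We have not optimized the exponents.

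*d) Coded Transmission:* Suppose the allowed sequences are the path labels of a trellis with one initial state and at most $J$ edges per section, where edges leaving a state carry distinct labels. This covers pilots and convolutional codes. For each trellis state, keep $\mathcal X_T(\mathcal C)$, with $\mathcal C$ the set of label sequences that reach the state. The proof of (10) shows that each such candidate extends a candidate of the preceding state on its path. By Proposition 3, exact ML decoding then has expected cost at most $J^2$ times a bound of the form (5).

## IV. Application Example

Consider binary symbols, one antenna, and first-order fading,

$$K_{t,s}=P\rho^{|t-s|},\qquad 0<\rho\le1. \tag{19}$$

Here $D=1$ and $F=\rho$. For $\rho=1$ the form has rank at most two and is maximized in $\mathcal O(N\log N)$ operations for every input [3]. For $\rho<1$ it has full rank almost surely.

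Since $\rho^k\le e^{-k(1-\rho)}$, Theorem 1 gives the expected cost

$$\mathcal O\Big(N\cdot\min\{N,(1-\rho)^{-1}\}^{28}\Big) \tag{20}$$

for fixed $P$, uniformly over $\frac12\le\rho<1$. For any fixed $\rho\in(0,1)$ and $P$, the expected cost is $\mathcal O(N)$.

One might hope for a worst-case polynomial bound, as for $\rho=1$. The next theorem, proved in Appendix D, rules this out unless $\mathrm P=\mathrm{NP}$.

*Theorem 2:* Fix rational numbers $\rho\in(0,1)$ and $P>0$. For $M=2$ and the channel (19), computing a solution of (4) from a vector $\mathbf y$ with rational real and imaginary parts is NP-hard. □

The reduction is from Partition and uses samples with an exponentially large dynamic range. We do not claim strong NP-hardness.

## V. Conclusion

For nonsingular Gauss–Markov fading, the constant-rank assumption of [1] can be replaced on average by a constant state dimension. The candidate sets are built one symbol at a time, and their expected size stays bounded on a fixed stable channel. This yields exact ML detection of PSK sequences in linear expected time. The worst-case problem becomes NP-hard as soon as a first-order channel varies in time.

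The analysis does not cover singular transition matrices, constellations with unequal symbol energies, or Doppler spectra without a finite-dimensional state model, such as Clarke's. It also does not address finite-precision arithmetic.

## Appendix A: Proof of Proposition 1

*Part (a).* Run the Kalman recursions from $\boldsymbol\Sigma_1=\mathbf I$:

$$\boldsymbol\Omega_t=\mathbf C\boldsymbol\Sigma_t\mathbf C^H+\mathbf I,\qquad\boldsymbol\Gamma_t=\mathbf F\boldsymbol\Sigma_t\mathbf C^H\boldsymbol\Omega_t^{-1},\qquad\boldsymbol\Psi_t=\mathbf F-\boldsymbol\Gamma_t\mathbf C,$$

$$\boldsymbol\Sigma_{t+1}=\mathbf F(\boldsymbol\Sigma_t-\mathbf I)\mathbf F^H+\mathbf I-\boldsymbol\Gamma_t\boldsymbol\Omega_t\boldsymbol\Gamma_t^H.$$

With $\boldsymbol\omega_t$ as in (12), the innovations representation [21] states that, for every $\mathbf z$,

$$\mathbf z^H(\mathbf I+\mathbf K)^{-1}\mathbf z=\sum_t(\mathbf z_t-\mathbf C\boldsymbol\omega_{t-1})^H\boldsymbol\Omega_t^{-1}(\mathbf z_t-\mathbf C\boldsymbol\omega_{t-1}).$$

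If $\mathbf z$ vanishes after time $t$, the terms after $t$ sum to $\boldsymbol\omega_t^H\mathbf W_{t+1}\boldsymbol\omega_t$, where $\mathbf W_{N+1}=\mathbf 0$ and

$$\mathbf W_t=\mathbf C^H\boldsymbol\Omega_t^{-1}\mathbf C+\boldsymbol\Psi_t^H\mathbf W_{t+1}\boldsymbol\Psi_t.$$

Collecting the terms that contain $\mathbf z_t$ gives

$$\mathbf G_{t,t}=\mathbf I-\boldsymbol\Omega_t^{-1}-\boldsymbol\Gamma_t^H\mathbf W_{t+1}\boldsymbol\Gamma_t,\qquad\sum_{s<t}\mathbf G_{t,s}\mathbf z_s=\mathbf B_t\boldsymbol\omega_{t-1},$$

with $\mathbf B_t=\boldsymbol\Omega_t^{-1}\mathbf C-\boldsymbol\Gamma_t^H\mathbf W_{t+1}\boldsymbol\Psi_t$. Unrolling the recursion for $\boldsymbol\omega_{t-1}$ proves the claim.

*Part (b).* By (3), $\|\mathbf F^k\|\le2^{1-k/L}$ for $0\le k<N$. Hence

$$\|\mathbf K_{t,s}\|\le P\min\{1,2^{1-|t-s|/L}\},\qquad\|\mathbf K\|\le7PL. \tag{21}$$

We use the conjugation argument of Combes and Thomas [22]. Let $a=2/\ell$, and let $\mathbf K^{(a)}$ have blocks $e^{a(t-s)}\mathbf K_{t,s}$. Since $(\ln2)/L-a\ge1/(2L)$,

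$$\|\mathbf K^{(a)}-\mathbf K\|\le4P\sum_{k\ge1}(e^{ak}-1)2^{-k/L}\le4Pa\sum_{k\ge1}ke^{-k/(2L)}\le16PaL^2\le\tfrac12.$$

As $\|(\mathbf I+\mathbf K)^{-1}\|\le1$, we get $\|(\mathbf I+\mathbf K^{(a)})^{-1}\|\le2$. For $t>s$, block $(t,s)$ of this inverse is $-e^{a(t-s)}\mathbf G_{t,s}$, and $e^{-a}\le\theta$. The remaining cases follow from $\mathbf G=\mathbf G^H$ and $\|\mathbf G\|\le1$.

*Part (c).* Define the polynomial

$$g(\lambda)=\sum_{j=0}^{2D}g_j\lambda^j=\det(\mathbf I-\lambda\mathbf F)\det(\lambda\mathbf I-\mathbf F^H).$$

The Cayley–Hamilton theorem gives

$$\sum_jg_j(\mathbf F^H)^j=\mathbf 0,\qquad\sum_jg_j\mathbf F^{2D-j}=\mathbf 0. \tag{22}$$

Moreover, $|g_0|=|\det\mathbf F|$ and $\sum_j|g_j|\le4^D$.

Take a unit vector $\mathbf b$ with $\mathbf b^H\mathbf C\mathbf C^H\mathbf b=P$. Let $\mathbf u$ have blocks $\mathbf u_{\tau+j}=g_j\mathbf b$ for $0\le j\le2D$, and zero blocks elsewhere. The first identity in (22) gives $(\mathbf K\mathbf u)_t=\mathbf 0$ for $t\le\tau$. The second gives the same for $t\ge\tau+2D$.

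Put $\mathbf v=(\mathbf I+\mathbf K)\mathbf u$. Then $\mathbf G\mathbf v=\mathbf K\mathbf u$, so both support conditions hold, and $\mathbf v_\tau=g_0\mathbf b$. Each block of $\mathbf v$ has norm at most $4^D(1+P)$, so

$$\|\mathbf v\|^2\le(2D+1)16^D(1+P)^2.$$

Finally, $\mathbf G\succeq\mathbf K/(1+\|\mathbf K\|)$ and (21) give $\mathbf b^H\mathbf G_{\tau,\tau}\mathbf b\ge P/(1+7PL)$. The claim follows from (6). □

## Appendix B: Proof of Proposition 2

All sequences below belong to $\mathcal C$. Write $q(\mathbf x)=q_T(\mathbf x;\boldsymbol\zeta)$, and let $q(\mathcal S)$ be the maximum of $q$ over a set $\mathcal S$. Let $[\mathbf x]_\tau$ be the set of sequences that agree with $\mathbf x$ after time $\tau$.

For an admissible $\mathbf x$, call $\tau$ a *branch time* if the last disagreement of $\mathbf x$ with some other admissible sequence occurs at $\tau$.

*Step 1: Better sequences create branch times.* Let $\mathbf x$ be admissible. Suppose $q(\mathbf x')\ge q(\mathbf x)$ and the last disagreement of $\mathbf x'$ with $\mathbf x$ is at $\tau$. We claim that $\tau$ is a branch time of $\mathbf x$.

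Let $\mathbf x''$ maximize $q$ over $[\mathbf x']_{\tau-1}$. For $s<\tau$, it is optimal in $[\mathbf x'']_s$. For $s\ge\tau$, we have $[\mathbf x'']_s=[\mathbf x]_s$ and $q(\mathbf x'')\ge q(\mathbf x)$. Hence $\mathbf x''$ is admissible, which proves the claim.

*Step 2: Selecting separated branch times.* For an admissible $\mathbf x$, let $\tau_1$ be its largest branch time not exceeding $T-2D$. Let $\tau_{j+1}$ be its largest branch time not exceeding $\tau_j-2D-1$, and continue as long as possible.

Let $k^*$ be the largest number of times selected for any admissible sequence. Each admissible sequence then has at most $2D+(2D+1)k^*$ branch times. Arrange $\mathcal N$ in a tree by reading sequences from time $T$ backward. Every node has at most $M$ children, and a path branches only at its branch times. Thus

$$|\mathcal N|\le M^{2D+(2D+1)k^*}. \tag{23}$$

*Step 3: A short description of $k$ near-ties.* Suppose an admissible $\mathbf x$ has selected times $\tau_1>\dots>\tau_k$. Let $Z$ be the set of times in $[1,T]$ that lie in

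$$(T-2D,T]\ \cup\ \bigcup_{j=1}^k[\tau_j-2D,\tau_j+2D].$$

It contains every branch time of $\mathbf x$ that is at least $\tau_k$. Let $\boldsymbol\pi$ be the restriction of $\mathbf x$ to $Z$. For each $j$, choose an admissible $\mathbf x^{(j)}$ whose last disagreement with $\mathbf x$ is at $\tau_j$, and let $\sigma_j$ be its symbol there.

Among the sequences that agree with $\boldsymbol\pi$ on $Z\cap(\tau_j,T]$, let $\mathcal S_j$ consist of those with symbol $\pi_{\tau_j}$ at time $\tau_j$, and $\mathcal S_j'$ of those with symbol $\sigma_j$. We claim that

$$\Delta_j\triangleq q(\mathcal S_j')-q(\mathcal S_j)\quad\text{satisfies}\quad|\Delta_j|\le\gamma_{\tau_j}. \tag{24}$$

Since $\mathbf x^{(j)}\in\mathcal S_j'$ is admissible, $q(\mathcal S_j')\ge q([\mathbf x]_{\tau_j})-\gamma_{\tau_j}$.

Next, let $\mathbf x'$ maximize $q$ over $\mathcal S_j'$. If $\mathbf x'\notin[\mathbf x]_{\tau_j}$, its last disagreement with $\mathbf x^{(j)}$ occurs at some $\tau>\tau_j$. By Step 1, $\tau$ is a branch time of $\mathbf x^{(j)}$, hence also of $\mathbf x$. Then $\tau\in Z$, where $\mathbf x'$ agrees with $\boldsymbol\pi$, a contradiction. Therefore $q(\mathcal S_j')\le q([\mathbf x]_{\tau_j})$.

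The same two bounds hold for $\mathcal S_j$, with $\mathbf x$ in place of $\mathbf x^{(j)}$. This proves (24).

The sets $\mathcal S_j$ and $\mathcal S_j'$ are determined by the times, the pattern $\boldsymbol\pi$, and the symbols $\sigma_j$. For given times, there are at most $M^{2D+(4D+2)k}$ such descriptions.

*Step 4: An area bound.* Suppose $f:\mathbb C\to\mathbb R$ is such that $f(e)-m|e|^2$ is convex, where $m>0$. Then

$$\operatorname{area}\{e:|f(e)|\le\gamma\}\le2\pi\gamma/m. \tag{25}$$

To see this, use polar coordinates $(r,\phi)$ centered at the minimizer of $f$. On each ray, $f-mr^2$ is convex with a nonnegative initial slope, so it is nondecreasing. Hence $r^2$ varies by at most $2\gamma/m$ over the points of the ray with $|f|\le\gamma$. Integrating $\frac12\,d(r^2)\,d\phi$ gives (25).

*Step 5: Probability of one description.* Fix a description for which all the sets $\mathcal S_j$, $\mathcal S_j'$ are nonempty. Let $\mathbf v^{(j)}$ be the vector of Proposition 1(c) for $\tau_j$. Let $\mathbf d^{(j)}$ have blocks $\pi_t\mathbf v_t^{(j)}$ on the window $I_j=[\tau_j,\tau_j+2D]$, and zero blocks elsewhere.

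The windows are disjoint. We may therefore write the noise as $\sum_je_j\mathbf d^{(j)}$ plus an independent orthogonal component, on which we condition. The $e_j$ are independent complex Gaussian variables, and $e_j$ has density at most $\|\mathbf v^{(j)}\|^2/\pi$.

Consider adding $e\,\mathbf d^{(j)}$ to $\mathbf y$, and abbreviate $\mathbf v=\mathbf v^{(j)}$ and $\tau=\tau_j$. For a sequence that agrees with $\boldsymbol\pi$ on $I_j$, the vector $\mathbf z$ increases by $e\mathbf v$, so $q$ increases by

$$2\,\mathrm{Re}\{\bar e\,(\mathbf G\mathbf v)^H\mathbf z\}+|e|^2\,\mathbf v^H\mathbf G\mathbf v. \tag{26}$$

Because $\mathbf G\mathbf v$ is supported in $I_j$, this increment is *the same for all such sequences*. For $i>j$, all sequences of $\mathcal S_i\cup\mathcal S_i'$ are of this kind. Hence $\Delta_i$ does not depend on $e_j$.

For a sequence in $\mathcal S_j'$, the vector $\mathbf z$ increases instead by $e(\mathbf v+\delta\mathbf v')$. Here $\delta=\bar\sigma_j\pi_\tau-1$, and $\mathbf v'$ retains only block $\tau$ of $\mathbf v$. Since $(\mathbf G\mathbf v)_\tau=\mathbf 0$, the coefficient of $|e|^2$ in its metric exceeds that in (26) by

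$$m=|\delta|^2\,\mathbf v_\tau^H\mathbf G_{\tau,\tau}\mathbf v_\tau\ge16\eta\|\mathbf v\|^2/M^2,$$

where we used $|\delta|\ge2\sin(\pi/M)\ge4/M$.

As a function of $e_j$, therefore, $\Delta_j$ equals $m|e_j|^2$ plus a maximum of real-affine functions. By (25), conditionally on all the other variables,

$$\Pr\{|\Delta_j|\le\gamma_{\tau_j}\}\le2\gamma_{\tau_j}\|\mathbf v\|^2/m\le M^2\gamma_{\tau_j}/\eta.$$

Integrate over $e_1$, then $e_2$, and so on. At stage $j$, only $\Delta_j$ among the remaining differences depends on $e_j$. Thus (24) holds for all $j$ with probability at most $\prod_jM^2\gamma_{\tau_j}/\eta$.

*Step 6: Summation.* A union bound over times and descriptions, together with (15), gives

$$\Pr\{k^*\ge k\}\le M^{2D}\Big(\frac{M^{4D+4}}{\eta}\sum_\tau\gamma_\tau\Big)^k\le M^{2D}\big(2M^{8D+4}\big)^{-k}.$$

By (23),

$$\mathbb E|\mathcal N|^4\le\sum_{k\ge0}M^{8D+(8D+4)k}\Pr\{k^*\ge k\}\le2M^{10D}.$$ □

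## Appendix C: Proof of Proposition 3

Put $\mathcal E=\sum_{t=1}^N\theta^{|t-T|}\|\mathbf y_t\|^2$. Fix $b\ge1$ and set

$$\varepsilon=\frac{\eta}{32M^{12D+8}\ell^2b},\qquad\gamma_\tau=8\varepsilon b\ell\,\theta^{(T-\tau)/2}.$$

Since $(1-\sqrt\theta)^{-1}\le2\ell$, these tolerances satisfy (15).

Choose a deterministic $\varepsilon$-net, in the norm $\|\cdot\|_T$, of the ball of radius $b$ in $\mathcal L_T$. By the usual volume bound, its size can be taken to be at most

$$(1+2b/\varepsilon)^{2D}\le n(b)\triangleq\big(65M^{12D+8}\ell^2b^2/\eta\big)^{2D}.$$

We claim that, if $\mathcal E\le b^2$, every candidate is admissible for some point of the net.

Let $\mathbf x$ be optimal at $\boldsymbol\zeta\in\mathcal U_T\cap\mathcal L_T$. Since $E_T\le\mathcal E$, there is a net point $\boldsymbol\zeta^0$ within distance $\varepsilon$ of $\boldsymbol\zeta$. Let $\mathbf x'$ agree with $\mathbf x$ after time $\tau$, and put $\mathbf d=\mathbf H_T(\boldsymbol\omega_T(\mathbf x')-\boldsymbol\omega_T(\mathbf x))$. Its blocks are

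$$\mathbf d_t=\sum_{s\le\tau}\mathbf G_{t,s}(\bar x_s'-\bar x_s)\mathbf y_s,\qquad t>T.$$

Proposition 1(b) and the Cauchy–Schwarz inequality give

$$\|\mathbf d_t\|\le4\theta^{t-T}\sum_{s\le\tau}\theta^{T-s}\|\mathbf y_s\|\le4\theta^{t-T}\,b\sqrt\ell\;\theta^{(T-\tau)/2}.$$

Hence $\big(\sum_{t>T}\theta^{T-t}\|\mathbf d_t\|^2\big)^{1/2}\le4b\ell\,\theta^{(T-\tau)/2}$. By (11) and the optimality of $\mathbf x$ at $\boldsymbol\zeta$,

$$q_T(\mathbf x';\boldsymbol\zeta^0)-q_T(\mathbf x;\boldsymbol\zeta^0)\le2\,\big|(\boldsymbol\zeta^0-\boldsymbol\zeta)^H\mathbf d\big|\le\gamma_\tau,$$

which proves the claim.

Let $S_b$ be the sum, over the net, of the numbers of admissible sequences. Proposition 2 applies conditionally on the fading. With Minkowski's inequality,$$\mathbb E S_b^4\le2M^{10D}n(b)^4,\qquad|\mathcal X_T(\mathcal C)|\le S_b\ \text{ whenever }\mathcal E\le b^2. \tag{27}$$

Each entry of $\mathbf y$ is complex Gaussian with mean zero and variance at most $1+P$. For $r=8D+1$, it follows that

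$$(\mathbb E\,\mathcal E^r)^{1/r}\le b_0^2\triangleq2\ell rR(1+P).$$

Put $b_i=2^ib_0$, and partition the sample space according to the least $i\ge0$ with $\mathcal E\le b_i^2$. By Markov's inequality, the $i$th part has probability at most $4^{-(i-1)r}$. The Cauchy–Schwarz inequality and (27) give

$$\mathbb E|\mathcal X_T(\mathcal C)|^2\le\sqrt2\,M^{5D}n(b_0)^2\sum_{i\ge0}2^{8Di-(i-1)r}=2^{8D+2}\sqrt2\,M^{5D}n(b_0)^2.$$

Substituting $b_0$ yields (16). □

## Appendix D: Proof of Theorem 2

The notation introduced in this appendix is local to it.

*Step 1: Normal form.* The matrix $\mathbf G^{-1}=\mathbf I+\mathbf K^{-1}$ is tridiagonal. Its off-diagonal entries equal $-\mu$ and its eigenvalues lie in $[1,\kappa]$, where

$$\mu=\frac{\rho}{P(1-\rho^2)},\qquad\kappa=1+\frac{1+\rho}{P(1-\rho)}.$$

The inverse of the principal submatrix of $\mathbf G$ on $\{t,t+1\}$ is a Schur complement of $\mathbf G^{-1}$. It also has off-diagonal entry $-\mu$ and eigenvalues in $[1,\kappa]$. Hence $G_{t,t+1}>0$ and

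$$\frac{\mu^2}{\kappa^2}\le\frac{G_{t,t+1}^2}{G_{t,t}G_{t+1,t+1}}\le1-\frac1{\kappa^2}. \tag{28}$$

Define

$$\beta_t=\prod_{k<t}\frac{G_{k,k+1}}{G_{k,k}},\qquad\alpha_t=\frac{G_{t,t}}{\beta_t},\qquad c_t=\frac{\beta_t}{\alpha_t}.$$

Since $\mathbf G$ is the covariance of a Gaussian Markov chain, $G_{s,t}=\alpha_s\beta_t$ for $s\le t$. The ratio $c_{t+1}/c_t$ equals the middle quantity in (28).

Identify $\mathbb C$ with $\mathbb R^2$ and set $y_t=\mathbf u_t/\alpha_t$. The objective becomes

$$\sum_{s,t}c_{\max(s,t)}\,x_sx_t\langle\mathbf u_s,\mathbf u_t\rangle. \tag{29}$$

We are free to choose the $\mathbf u_t$ and to multiply all $c_t$ by a common positive constant.

*Step 2: Layout.* The NP-complete problem Partition [23] asks whether positive integers $p_1,\dots,p_n$ admit signs with $\sum_jp_j\xi_j=0$. We use $2n$ successive triples of times and put $\mathbf u_t=\mathbf 0$ at all other times.

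By (28), a constant spacing within each triple makes its two successive ratios of $c$-values lie in $[\nu,1/100]$, for a constant $\nu>0$. Fix an integer $B\ge1000/\nu$. Let $\hat c_j$ be the middle $c$-value of triple $j$. A constant spacing between triples, followed by a common rescaling, ensures that

$$\hat c_{j+1}\le\hat c_j/(100B^2),\qquad\hat c_n=10B.$$

Thus $N=\mathcal O(n)$. With $A=1+\sum_jp_j$, define

$$W_j=A(2B)^j+p_j,\qquad W_{2n+1-j}=A(2B)^j,\qquad1\le j\le n.$$

There are signs with $\sum_{j=1}^{2n}W_j\xi_j=0$ if and only if the Partition instance is solvable. For necessity, reduce modulo $A$. For sufficiency, take $\xi_{2n+1-j}=-\xi_j$.

Assign to triple $j$ the following quantities.

| | $\mathbf s_j$ | $\mathbf r_j$ | $m_j$ | $\mathbf e$ | $\mathbf f$ |
|---|---|---|---|---|---|
| $j\le n$ | $W_j(1,0)$ | $W_j(-1,\hat c_j)$ | $W_j$ | $(1,0)$ | $(0,1)$ |
| $j>n$ | $W_j(1,1/\hat c_j)$ | $W_j(-1,0)$ | $W_j/\hat c_j$ | $(0,1)$ | $(-1,0)$ |

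Direct substitution gives

$$\langle\mathbf s_i,\mathbf r_j\rangle=-W_iW_j\quad(i<j), \tag{30}$$

$$m_{j+1}\ge Bm_j,\qquad\hat c_{j+1}m_{j+1}\le\hat c_jm_j/B. \tag{31}$$

Also, $\mathbf s_j/m_j$ is within $0.01$ of $\mathbf e$, and $\mathbf r_j/(\hat c_jm_j)$ is within $0.01$ of $\mathbf f$.

*Step 3: One triple.* Fix $j$ and write $m=m_j$, $c=\hat c_j$. Denote the three $c$-values by $c/\epsilon_1$, $c$, and $c\epsilon_3$, where $\epsilon_1,\epsilon_3\in[\nu,0.01]$. Define

$$\mathbf u_2=\frac m4(\mathbf e+\mathbf f),\qquad\mathbf a=\frac{\mathbf s_j-\mathbf u_2}{m},\qquad\mathbf b=\frac{\mathbf r_j-c\,\mathbf u_2}{cm},$$

$$\mathbf u_1=m\epsilon_1\frac{\mathbf b-\epsilon_3\mathbf a}{1-\epsilon_1\epsilon_3},\qquad\mathbf u_3=m\mathbf a-\mathbf u_1.$$

These vectors satisfy

$$\mathbf u_1+\mathbf u_2+\mathbf u_3=\mathbf s_j,\qquad\frac{c}{\epsilon_1}\mathbf u_1+c\,\mathbf u_2+c\epsilon_3\mathbf u_3=\mathbf r_j. \tag{32}$$

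Moreover, $\mathbf u_1/(m\epsilon_1)$ is within $0.02$ of $(3\mathbf f-\mathbf e)/4$, and $\mathbf u_3/m$ is within $0.02$ of $(3\mathbf e-\mathbf f)/4$. Each of these two reference vectors has inner product $1/8$ with $\mathbf u_2/m$.

Up to a constant, the terms of (29) internal to the triple are therefore

$$2(J_{12}x_1x_2+J_{23}x_2x_3+J_{13}x_1x_3),$$

with

$$J_{12}\ge cm^2\epsilon_1/10,\qquad J_{23}\ge cm^2\epsilon_3/10,\qquad|J_{13}|\le cm^2\epsilon_1\epsilon_3.$$

If the three signs are not all equal, making them equal to $x_2$ increases these terms by at least

$$4\big(\min\{J_{12},J_{23}\}-|J_{13}|\big)\ge cm^2\nu/3. \tag{33}$$

*Step 4: Interaction between triples.* In each triple, the norms of the three vectors sum to at most $2m$. Weighted by their $c$-values, they sum to at most $2cm$. By (31), the norms of all earlier vectors sum to at most $3m/B$, and the weighted norms of all later vectors sum to at most $3cm/B$.

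Changing signs within the triple thus changes its interaction with the rest by at most

$$4\left(2cm\cdot\frac{3m}{B}+2m\cdot\frac{3cm}{B}\right)=\frac{48cm^2}{B},$$

which is smaller than the gain in (33). Every maximizer of (29) consequently has a common sign $\xi_j$ on each triple.

On such sequences, (30) and (32) reduce the objective to

$$\text{const}+2\sum_{i<j}\xi_i\xi_j\langle\mathbf s_i,\mathbf r_j\rangle=\text{const}'-\Big(\sum_{j=1}^{2n}W_j\xi_j\Big)^2.$$

An ML sequence therefore decides Partition. All numbers in the construction are rational, have polynomial bit length, and are computable in polynomial time. □
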